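# A short proof of asymptotic normality for local polynomial fits with FARIMA-GARCH errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the theorem of Beran and Feng (2001) on the bias, variance and asymptotic normality of local polynomial estimators of a smooth trend and its derivatives. As in that theorem, the errors form a FARIMA process with memory parameter $\delta\in(-1/2,1/2)$, driven by stationary, conditionally normal GARCH innovations with a finite fourth moment. A telescoping sum and the GARCH recursion give an explicit normal approximation for every square-summable combination of the innovations. One Fourier bound then handles long memory, short memory and antipersistence together, at interior and boundary points. No central limit theorem is quoted, and no ergodic, mixing or extreme value property of GARCH processes is used. A constant in the published limiting mean is corrected.

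*Keywords:* antipersistence; asymptotic normality; FARIMA-GARCH process; local polynomial fitting; long memory

## 1. Introduction

Suppose that we observe
$$Y_i=g(t_i)+X_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1.1}$$
with a smooth trend $g$ on $[0,1]$ and errors
$$X_i=(1-B)^{-\delta}\phi^{-1}(B)\psi(B)\epsilon_i,\tag{1.2}$$
$$\epsilon_i=z_ih_i^{1/2},\qquad h_i=\alpha_0+\sum_{l=1}^q(\alpha_l\epsilon_{i-l}^2+\beta_lh_{i-l}).\tag{1.3}$$
Here $B$ is the backshift, $|\delta|<1/2$, and the polynomials $\phi,\psi$ have no zeros in the closed unit disc. We require $\alpha_0>0$ and $\alpha_l,\beta_l\ge0$. Unequal GARCH orders are covered by adding zero coefficients.

As usual in a GARCH model (Bollerslev 1986), the processes are adapted to a filtration $(\mathcal F_i)$, $h_i$ is $\mathcal F_{i-1}$-measurable, and $z_i$ is standard normal and independent of $\mathcal F_{i-1}$. The solution $(\epsilon_i,h_i)$ is assumed to be strictly stationary with $\mu_4=E(\epsilon_0^4)<\infty$. These conditions hold throughout, except in Section 4.3.

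Beran and Feng (2001, Theorem 5) give the bias, variance and normal limit of the local polynomial estimator of $g^{(\nu)}$ in this model. They verify the conditions of a central limit theorem for martingale arrays, using the extremal index of $|\epsilon_i|$ and the decay of the autocovariances of $\epsilon_i^2$. For the bias and variance they refer to a companion paper (Beran and Feng 2002).

Related limit theorems are due to Peligrad and Utev (1997) and to Robinson (1997), who treats kernel regression in all three memory regimes through the spectrum at zero. The most economical earlier arguments known to us are those of Peligrad and Utev (2006, Proposition 4) for partial sums, and of Abadir *et al.* (2014), whose results cover general weights, GARCH innovations and kernel estimators. These need no extreme value theory. They still require a martingale central limit theorem, a Lindeberg condition and a weighted law of large numbers. For GARCH innovations the last of these rests on a separate result, such as ergodicity or covariance decay.

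The proof given here uses (1.3) directly, in three steps.

1. Because $\epsilon_j$ is conditionally normal, the characteristic function of $\sum a_j\epsilon_j$ differs from the normal one only through the fluctuation of $W=\sum a_j^2h_j$. No Lindeberg condition or Taylor expansion arises.
2. The recursion expresses $W$ through shifted copies of itself, with total coefficient less than one, and an orthogonal sum. The triangle inequality then bounds its standard deviation, without any autocovariance being computed.
3. For the estimator, a single bound on the Fourier series of the $a_j$ gives both the limiting variance and $\sup_j|a_j|\to0$, whatever the sign of $\delta$.

Beyond calculus, we use only dominated convergence, Parseval's identity, uniqueness of Fourier transforms and Lévy's continuity theorem. The bias and variance formulae are proved along the way.

Section 2 sets up the estimator and Section 3 contains the first two steps. The main theorem is stated in Section 4, and Section 5 closes with some comments. Proofs are collected in the Appendix.

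## 2. The estimator

Fix integers $0\le\nu\le p$ and put $k=p+1$. It is customary to take $p-\nu$ odd, but this will not be used. For a weight function $K$ and a bandwidth $b$, write
$$N=nb,\qquad u_i=(i/n-t)/b,\qquad U(u)=(1,u,\dots,u^p)^{\mathsf T}.$$
Fit a polynomial of degree $p$ to the data by least squares with weights $K(u_i)$, and let $\hat g^{(\nu)}(t)$ be its $\nu$th derivative at $t$. We work under the assumptions of Beran and Feng (2001).

**Assumption 1.** The trend $g$ has $k$ continuous derivatives on $[0,1]$.

**Assumption 2.** $K$ is a symmetric probability density that agrees with a polynomial on $[-1,1]$ and vanishes elsewhere.

**Assumption 3.** As $n\to\infty$, $b\to0$ and $N^{1-2\delta}b^{2\nu}\to\infty$. In particular, $N\to\infty$.

The point $t$ may depend on $n$. It is either $t=cb$ with fixed $c\in[0,1]$, or any point of $[b,1-b]$, in which case we put $c=1$. Define
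$$M_n=\frac1N\sum_{i=1}^nU(u_i)U(u_i)^{\mathsf T}K(u_i),\qquad M=\int_{-c}^1U(u)U(u)^{\mathsf T}K(u)\,du.$$
The matrix $M$ is positive definite, because $K>0$ at all but finitely many points of $[-c,1]$. The $u_i$ have spacing $1/N$, so the Riemann sums $M_n$ converge to $M$. For large $n$ we may therefore set
$$L_n(u)=\nu!\,e_{\nu+1}^{\mathsf T}M_n^{-1}U(u)K(u)1_{[-c,1]}(u),$$
where $e_{\nu+1}$ is the $(\nu+1)$th coordinate vector. The normal equations and the definition of $M_n$ give
$$\hat g^{(\nu)}(t)=\frac1{Nb^\nu}\sum_{i=1}^nL_n(u_i)Y_i,\qquad \frac1N\sum_{i=1}^nL_n(u_i)U(u_i)=\nu!\,e_{\nu+1}.\tag{2.1}$$

The equivalent kernel $L=K_{(\nu,k,c)}$ is defined like $L_n$, with $M$ in place of $M_n$. Its kernel constant is $\beta_{(\nu,k,c)}=\int u^kL(u)\,du$. On $[-c,1]$ the $L_n$ are polynomials of bounded degree whose coefficients converge. Hence
$$L_n\to L\text{ uniformly, and the }L_n\text{ have uniformly bounded total variation.}\tag{2.2}$$
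Also $\int u^\nu L(u)\,du=\nu!$, so $L$ is not almost everywhere zero.

## 3. Auxiliary results

We begin with an inequality for characteristic functions.

**Lemma 1.** *For $j=1,\dots,m$, let $\xi_j$ be real and $\mathcal F_j$-measurable, and let $v_j\ge0$ be $\mathcal F_{j-1}$-measurable. Put $S=\sum\xi_j$ and $W=\sum v_j$. For every constant $s\ge0$,*
$$\big|Ee^{\mathrm iS}-e^{-s/2}\big|\le\tfrac12E|W-s|+R,\qquad R=\sum_{j=1}^mE\big|E(e^{\mathrm i\xi_j}\mid\mathcal F_{j-1})-e^{-v_j/2}\big|.\tag{3.1}$$
*In particular, $R=0$ if each $\xi_j$ is $\mathcal N(0,v_j)$ given $\mathcal F_{j-1}$.*

**Remark 1.** The idea behind Lemma 1 is classical. One stops a martingale when its accumulated conditional variance reaches $s$, and completes it if the variance falls short. See Dvoretzky (1972), Bolthausen (1982) and Mourrat (2013, Section 2), and Fang *et al.* (2026) for a Gaussian completion. Here both operations are absorbed into one telescoping sum. For limit theorems based on conditional characteristic functions, see Jakubowski (1986).

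Let $\sigma^2=E(\epsilon_0^2)=E(h_0)$ and $\rho=\sum_{l=1}^q(\alpha_l+\beta_l)$. Taking expectations in (1.3) gives $\sigma^2=\alpha_0+\rho\sigma^2$, so $\rho<1$. The $\epsilon_j$ are orthogonal, so $\sum a_j\epsilon_j$ converges in mean square whenever $\sum a_j^2<\infty$.

**Theorem 1.** *For the GARCH innovations (1.3) and every real square-summable sequence $(a_j)_{j\in\mathbb Z}$,*
$$\Big|E\exp\Big(\mathrm i\sum_ja_j\epsilon_j\Big)-\exp\Big(-\frac{\sigma^2}2\sum_ja_j^2\Big)\Big|\le\frac1{2(1-\rho)}\Big(\mu_4\sum_ja_j^4\Big)^{1/2}.\tag{3.2}$$

## 4. Main results

### 4.1. Weighted sums of the error process

Write $\hat f(x)=\int f(u)e^{\mathrm iux}\,du$ for the Fourier transform of $f$.

**Theorem 2.** *Let $X_j$ follow (1.2)–(1.3), and let $N=N_n\to\infty$. Suppose that real weights $y_{n,j}$ satisfy, for some constant $C$ and function $f$,*
$$y_{n,j}=0\ \text{ for }|j|>CN,\qquad\sum_{j\in\mathbb Z}|y_{n,j}-y_{n,j-1}|\le C,\qquad y_{n,\lfloor Nu\rfloor}\to f(u)\ \text{ for almost all }u.\tag{4.1}$$
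*Put $T_n=N^{-1/2-\delta}\sum_jy_{n,j}X_j$. Then $\operatorname{var}(T_n)\to V_f$ and $T_n\xrightarrow{D}\mathcal N(0,V_f)$, where*
$$V_f=\frac{\sigma^2}{2\pi}\Big|\frac{\psi(1)}{\phi(1)}\Big|^2\int_{-\infty}^\infty|\hat f(x)|^2|x|^{-2\delta}\,dx.\tag{4.2}$$
*This constant is finite, and it is positive unless $f=0$ almost everywhere.*

**Remark 2.** Taking $N=n$ and $y_{n,j}=1_{\{1\le j\le n\}}$ gives the asymptotic normality of $n^{1/2-\delta}\bar X$, the subject of Theorem 3 in Beran and Feng (2001). Spectral formulae of the type (4.2) are well known in kernel regression; see Robinson (1997).

### 4.2. Pointwise asymptotic results

Let $\gamma$ be the autocovariance function of $X_i$. With $n_0=\lfloor nt+1/2\rfloor$, $n_1=\lfloor N\rfloor$ and $n_c=\lfloor cN\rfloor$, put
$$V_n(c,\delta,b)=N^{-1-2\delta}\sum_{i,j=n_0-n_c}^{n_0+n_1}L(u_i)L(u_j)\gamma(i-j).$$
Let $V(c,\delta)$ be the value of (4.2) at $f=L$. We can now state the main theorem.

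**Theorem 3.** *In model (1.1)–(1.3), let Assumptions 1–3 hold and let $t$ and $c$ be as in Section 2. For every $\delta\in(-1/2,1/2)$ the following statements hold.*

*(i) The bias is*
$$E\hat g^{(\nu)}(t)-g^{(\nu)}(t)=b^{k-\nu}\,\frac{g^{(k)}(t)\beta_{(\nu,k,c)}}{k!}+o(b^{k-\nu}).$$

*(ii) $V_n(c,\delta,b)\to V(c,\delta)$, and $0<V(c,\delta)<\infty$.*

*(iii) The variance is*
$$\operatorname{var}(\hat g^{(\nu)}(t))=(nb)^{2\delta-1}b^{-2\nu}\{V(c,\delta)+o(1)\}.$$

*(iv) The centred estimator satisfies*
$$(nb)^{1/2-\delta}b^\nu\{\hat g^{(\nu)}(t)-E\hat g^{(\nu)}(t)\}\xrightarrow{D}\mathcal N(0,V(c,\delta)).\tag{4.3}$$
*If also $nb^{(2k+1-2\delta)/(1-2\delta)}\to d^2$ with $d\ge0$, and $t\to t_*$, then*
$$(nb)^{1/2-\delta}b^\nu\{\hat g^{(\nu)}(t)-g^{(\nu)}(t)\}\xrightarrow{D}\mathcal N(d^{1-2\delta}\Delta,V(c,\delta)),\tag{4.4}$$
*where $\Delta=g^{(k)}(t_*)\beta_{(\nu,k,c)}/k!$.*

The condition $t\to t_*$ is automatic at a fixed interior point, and also at $t=cb$, where $t_*=0$. At a right boundary point $t=1-cb$ the same proof applies, with $[-1,c]$ in place of $[-c,1]$ and with $n_1$ and $n_c$ interchanged.

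**Remark 3.** Beran and Feng (2001) state the mean in (4.4) as $d\Delta$. However, by (i) the normalized bias is $\Delta+o(1)$ times
$$(nb)^{1/2-\delta}b^k=\big\{nb^{(2k+1-2\delta)/(1-2\delta)}\big\}^{(1-2\delta)/2}\longrightarrow d^{1-2\delta}.\tag{4.5}$$
Their expression is the correct one if $d^2$ is instead defined as the limit of $n^{1-2\delta}b^{2k+1-2\delta}$. Both conventions describe the same bandwidths.

### 4.3. An extension to other innovations

This subsection is not needed for Theorem 3. It shows that Lemma 1 also yields the general limit theorem through which Beran and Feng argued.

**Theorem 4.** *Let $(\epsilon_j,\mathcal F_j)$ be any martingale differences with common variance $\sigma^2$, and put $h_j=E(\epsilon_j^2\mid\mathcal F_{j-1})$. Assume that either*

*(a) $h_j=\sigma^2$ and the $\epsilon_j^2$ are uniformly integrable, or*

*(b) $(\epsilon_j^2)$ is second-order stationary with autocovariances $\gamma_2(l)\to0$.*

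*If real weights satisfy $\sigma^2\sum_ja_{n,j}^2=1$ and $\sup_j|a_{n,j}|\to0$, then $\sum_ja_{n,j}\epsilon_j\xrightarrow{D}\mathcal N(0,1)$.*

**Remark 4.** When a normalized weighted sum of a linear process is expanded in its innovations, $\sup_j|a_{n,j}|\to0$ is exactly condition (4.3) in Theorem 4 of Beran and Feng (2001). Their first case does not state uniform integrability, but their proof treats the $\epsilon_j$ as identically distributed, which implies it. Some such condition is needed. If $\epsilon_j$, $j\ge1$, are independent, equal to $\pm j$ with probability $1/(2j^2)$ each and zero otherwise, then $h_j=1$, yet almost surely only finitely many are non-zero.

## 5. Final remarks

The two kinds of dependence in the model are handled separately. Conditional heteroscedasticity enters only through $\sigma^2$ and the constant in (3.2). The memory parameter enters only through deterministic integrals of the function $|x|^{-\delta}/(1+|x|)$, which is square integrable exactly when $|\delta|<1/2$.

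All results here are pointwise in $t$. The integrated error and the estimation of the model parameters are not considered.

## Appendix: Proofs of theorems

**Proof of Lemma 1.** Define
$$S_j=\xi_1+\dots+\xi_j,\qquad r_j=(s-v_1-\dots-v_j)_+,\qquad Z_j=\exp(\mathrm iS_j-r_j/2),$$
so that $Z_0=e^{-s/2}$. Put $d_j=r_{j-1}-r_j\in[0,v_j]$. Since $r_j$ is $\mathcal F_{j-1}$-measurable,
$$E(Z_j\mid\mathcal F_{j-1})-Z_{j-1}=e^{\mathrm iS_{j-1}-r_j/2}\big\{E(e^{\mathrm i\xi_j}\mid\mathcal F_{j-1})-e^{-d_j/2}\big\}.$$
The first factor has modulus at most one. Moreover,
$$0\le e^{-d_j/2}-e^{-v_j/2}\le\tfrac12(v_j-d_j),\qquad\sum_j(v_j-d_j)=W-s+r_m=(W-s)_+.$$
Taking expectations and summing over $j$ gives
$$|EZ_m-e^{-s/2}|\le R+\tfrac12E(W-s)_+.$$
Finally, $|e^{\mathrm iS}-Z_m|\le r_m/2=\tfrac12(s-W)_+$. Together the two bounds give (3.1). ∎

**Proof of Theorem 1.** Both sides of (3.2) are continuous on $\ell^2$, so we may assume that only finitely many $a_j$ are non-zero. Apply Lemma 1 with
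$$\xi_j=a_j\epsilon_j,\qquad v_j=a_j^2h_j,\qquad s=EW=\sigma^2\sum a_j^2.$$
Then $R=0$, so the left side of (3.2) is at most $\frac12\operatorname{sd}(W)$. This standard deviation is finite because $E(h_0^2)\le\mu_4$.

The variables $\eta_j=\epsilon_j^2-h_j$ are martingale differences, hence orthogonal, and $E(\eta_j^2)\le\mu_4$. As in the ARMA representation of Bollerslev (1986), rewrite (1.3) as
$$h_j=\alpha_0+\sum_{l=1}^q(\alpha_l+\beta_l)h_{j-l}+\sum_{l=1}^q\alpha_l\eta_{j-l}.$$
Multiply by $a_j^2$ and sum over $j$. By stationarity, each $\sum_ja_j^2h_{j-l}$ has the same law as $W$. Since $\sum_{l\ge1}\alpha_l\le1$, the triangle inequality gives
$$\operatorname{sd}(W)\le\rho\operatorname{sd}(W)+\Big(\mu_4\sum_ja_j^4\Big)^{1/2}.$$
Solving for $\operatorname{sd}(W)$ proves (3.2). ∎

**Proof of Theorem 2.** Equation (1.2) means that $X_j=\sum_{l\ge0}\kappa_l\epsilon_{j-l}$, where, in $L^2[-\pi,\pi]$,
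$$H(\lambda):=\sum_{l\ge0}\kappa_le^{-\mathrm il\lambda}=(1-e^{-\mathrm i\lambda})^{-\delta}\frac{\psi(e^{-\mathrm i\lambda})}{\phi(e^{-\mathrm i\lambda})}.$$
Thus $|H(\lambda)|=|\lambda|^{-\delta}Q(\lambda)$, with $Q$ continuous on $[-\pi,\pi]$ and $Q(0)=|\psi(1)/\phi(1)|>0$. We have $T_n=\sum_la_{n,l}\epsilon_l$, where
$$A_n(\lambda):=\sum_la_{n,l}e^{\mathrm il\lambda}=N^{-1/2-\delta}H(\lambda)\sum_jy_{n,j}e^{\mathrm ij\lambda}.$$
For $0<|x|\le\pi N$ this gives $|A_n(x/N)|=N^{1/2}G_n(x)$, with
$$G_n(x)=|x|^{-\delta}Q(x/N)|F_n(x)|,\qquad F_n(x)=\frac1N\sum_jy_{n,j}e^{\mathrm ijx/N}.$$
Set $G_n=0$ elsewhere.

By (4.1), $|y_{n,j}|\le C$. Hence the $F_n$ are uniformly bounded, and dominated convergence gives
$$F_n(x)=\int y_{n,\lfloor Nu\rfloor}e^{\mathrm i\lfloor Nu\rfloor x/N}\,du\to\hat f(x).$$
Summation by parts gives
$$N(1-e^{\mathrm ix/N})F_n(x)=\sum_j(y_{n,j}-y_{n,j-1})e^{\mathrm ijx/N}.$$
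The right side has modulus at most $C$, and $N|1-e^{\mathrm ix/N}|\ge2|x|/\pi$ for $|x|\le\pi N$. Consequently, for $x\ne0$ and a constant $C'$,
$$G_n(x)\le C'\frac{|x|^{-\delta}}{1+|x|},\qquad G_n(x)\to Q(0)|x|^{-\delta}|\hat f(x)|.\tag{A.1}$$

The bound in (A.1) is square integrable. By Parseval's identity and dominated convergence,
$$\operatorname{var}(T_n)=\sigma^2\sum_la_{n,l}^2=\frac{\sigma^2}{2\pi}\int G_n(x)^2\,dx\to V_f<\infty.$$
If $V_f=0$, then $\hat f=0$, so $f=0$ almost everywhere. The same bound gives
$$\sup_l|a_{n,l}|\le\frac1{2\pi}\int_{-\pi}^\pi|A_n(\lambda)|\,d\lambda\le\frac{C'}{\pi N^{1/2}}\int_0^{\pi N}\frac{x^{-\delta}}{1+x}\,dx=O(N^{|\delta|-1/2}\log N)\to0.$$
Hence $\sum_la_{n,l}^4\to0$. For real $\theta$, Theorem 1 applied to $(\theta a_{n,l})_l$ now yields $Ee^{\mathrm i\theta T_n}\to e^{-\theta^2V_f/2}$. Lévy's continuity theorem completes the proof. ∎

**Proof of Theorem 3.** Since $g^{(k)}$ is uniformly continuous,
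$$g(t_i)=\sum_{j=0}^k\frac{g^{(j)}(t)}{j!}(bu_i)^j+o(b^k)$$
uniformly over the design points with $|u_i|\le1$. Insert this into (2.1). The terms with $j\le p$ contribute exactly $g^{(\nu)}(t)$. By (2.2),
$$N^{-1}\sum_{i=1}^nL_n(u_i)u_i^k\to\beta_{(\nu,k,c)},\qquad N^{-1}\sum_{i=1}^n|L_n(u_i)|=O(1).$$
This proves (i).

Next consider the two arrays
$$y_{n,j}=L(u_{n_0+j})1_{\{-n_c\le j\le n_1\}}\qquad\text{and}\qquad y_{n,j}=L_n(u_{n_0+j})1_{\{1\le n_0+j\le n\}}.$$
We have $|u_{n_0+j}-j/N|\le1/(2N)$. By (2.2), both arrays vanish for $|j|>N+1$, have uniformly bounded variation, and satisfy $y_{n,\lfloor Nu\rfloor}\to L(u)$ for $u\notin\{-c,1\}$. Theorem 2 therefore applies to both, with $f=L$, which is not almost everywhere zero.

For the first array, $\operatorname{var}(T_n)=V_n(c,\delta,b)$, which proves (ii). For the second, (2.1) and stationarity show that $T_n$ has the same law as
$$N^{1/2-\delta}b^\nu\{\hat g^{(\nu)}(t)-E\hat g^{(\nu)}(t)\}.$$
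This proves (iii) and (4.3). Adding the bias and using (i) and (4.5) gives (4.4). ∎

**Proof of Theorem 4.** After discarding tails whose variance tends to zero, we may assume that each sum is finite. Fix a real $\theta$, and write $a_j=\theta a_{n,j}$ and $a_*=\sup_j|a_j|$. Apply Lemma 1 with $\xi_j=a_j\epsilon_j$, $v_j=a_j^2h_j$ and $s=EW\to\theta^2$. It suffices to show that $R\to0$ and $\operatorname{sd}(W)\to0$.

Expanding $e^{\mathrm i\xi_j}$ to second order and $e^{-v_j/2}$ to first order gives
$$R\le\Big(\sum_ja_j^2\Big)\sup_jE\big\{\epsilon_j^2\min(1,a_*|\epsilon_j|)+h_j\min(1,a_*^2h_j)\big\}.$$
This tends to zero because $(\epsilon_j^2)$ and $(h_j)$ are uniformly integrable: by assumption in case (a), and by boundedness in $L^2$ in case (b).

In case (a), $W$ is constant. In case (b), $W=\sum a_j^2\epsilon_j^2-\sum a_j^2(\epsilon_j^2-h_j)$. By orthogonality, the second sum has variance at most $E(\epsilon_0^4)\sum a_j^4\to0$. For every $m$, the first has variance at most
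$$(2m+1)\gamma_2(0)\sum_ja_j^4+\Big(\sum_ja_j^2\Big)^2\sup_{l>m}|\gamma_2(l)|.$$
Let $n\to\infty$ and then $m\to\infty$. ∎
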